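# Secure D2D Coded Caching under Radius-Limited Connectivity: Share Alignment and Tighter Converses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure device-to-device (D2D) caching on a cycle, each of $K\ge h+1$ users hears its $h=2r$ nearest neighbors. It must decode one of $N\ge2$ files and learn nothing about the rest. Fang, Liu, and Kang lifted a shared-link scheme to this network. Their scheme reaches the minimum sum load $K/h$ at cache size $M=Nh$, and it is within a factor $15$ of optimal for $N\ge K$ and $M\ge N/h+2$. We improve both results. For $K\ge h+2$, load $K/h$ requires $M\ge(N-1)h/2+1/h$. A new scheme that aligns the shares of different senders attains this value exactly when $h+2$ divides $K$, and within one file when $K\ge2(h+2)^2$. For $M\ge N/h+2$, a new converse reduces the factor $15$ to $6$, under the weaker assumption $N\ge\min\{K,3r\}$. On the same memory range, the factor is at most $4$ for $N\ge12h$ and at most $10$ for every $N\ge2$. All lower bounds allow nonlinear placement and delivery.

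## I. Introduction

A user in a secure D2D network depends on its neighbors for the file it requests. It also overhears what they send to other users, and those signals must reveal no further file. On a cycle with reception radius $r$, each broadcast reaches $h=2r$ users. The sum load is therefore at least $K/h$. We ask how much memory this load requires, and how well one can do with less.

Fang, Liu, and Kang [1] introduced this model. They secret-share the library among the senders and run a separate secure shared-link scheme at each sender. The resulting *lifted scheme* attains load $K/h$ with caches of $Nh$ files. A block cut-set bound places it within a factor $15$ of the optimum when $N\ge K$ and $M\ge N/h+2$.

Keeping the senders separate wastes memory unless the network is fully connected. Two senders can deliver the same share to two users if neither user hears the other's sender. A user that hears both then cancels both with one cached symbol. Our construction applies this alignment around the whole cycle.

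Our general converse reveals the caches of consecutive users one at a time. A user's predecessor hears all but one of the broadcasts that the user hears. Secrecy at the predecessor thus forces the user to spend about one file of memory on keys, and the converse deducts this amount from each revealed cache.

### A. Contributions and Main Results

Throughout, $N\ge2$ and $K\ge h+1$. Memory and load are measured in files.

*Memory needed for the minimum load.* For $K\ge h+2$, load $K/h$ requires memory at least
$$
\overline M:=\frac{(N-1)h}{2}+\frac1h ,
$$
which is less than half of $Nh$. Theorem 1 shows that $\overline M$ suffices when $h+2$ divides $K$, and that $\overline M+1$ suffices when $K\ge2(h+2)^2$. For every $K\ge h+2$, memory $N(h+1)/2$ suffices.

*Smaller optimality gaps.* For $M\ge N/h+2$, write the load of the lifted scheme as $K/w$, so that $w\ge1$ is its multicast gain. Theorem 3 bounds the ratio of this load to the optimum.

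| Library size | Bound in [1] | This paper |
|---|---|---|
| every $N\ge2$ | none | $10$ |
| $N\ge\min\{K,3r\}$ | $15$ if $N\ge K$ | $2+4/w\le6$ |
| $N\ge12h$ | $15$ if $N\ge K$ | $\min\{4,\,2+4/w\}$ |

*The low-memory point.* At $M=N/h+2$, the optimal load lies between $K(1-2h^3/N)$ and $K$ (Theorem 4).

The alignment also lengthens the interval of exact optimality in the non-secure model when $K\ge h+2$ (Section VI).

### B. Related Work

Coded caching began with the shared link [2] and was extended to D2D delivery in [3]. File secrecy was studied for the shared link in [4] and for fully connected D2D networks in [5]. The closest work is [1], and we know of no later improvement for its model.

For the secure shared link, Fang, Liu, and Kang [6] proved that unit rate requires memory exactly $(N-1)(K-1)$. From that paper we take the sharing of file differences. We also take the observation that a minimum-rate broadcast is determined by one cache and one file. Our cached correction term follows their later paper [7], which gives a factor $9/2$ for a shared link with file and demand privacy. That paper also deducts one file from each cache in its converse, using the independence of the common broadcast from the library. File secrecy on a cycle does not impose this independence, and Appendix A uses a local substitute. Revealing caches in sequence is the method of [8] and [9].

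Our alignment problem is a variant of index coding for the locally connected X network. Maleki, Cadambe, and Jafar [10, Theorem 7] found its capacity, $2/(L(L+1))$ per message with $L$ audible senders, in the limit of infinitely many users. Section IV-B and the triangular count in Section V-A are analogues of their result. Here a sender has no message for itself, the code must close up on a finite cycle, and it must be secure. Theorem 4 uses conditionally independent copies, a device due to Zhang and Yeung [11].

### C. Radius-One Specialization

Let $r=1$ and $4\mid K$. Our scheme puts one share of each file difference on each edge of the cycle, and both ends of the edge store it. In a single sum, a sender passes a share from its left edge to its right neighbor and a share from its right edge to its left neighbor. The least memory for load $K/2$ is exactly $N-1/2$. The lifted scheme uses $2N$.

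## II. System Model

We use the model of [1]. Write $[n]=\{1,\dots,n\}$ and read user indices modulo $K$. Let
$$
\mathcal N[k]=\{k-r,\dots,k+r\},\qquad \mathcal N(k)=\mathcal N[k]\setminus\{k\}.
$$
The files $W_1,\dots,W_N$ are independent and uniform on a common finite alphabet. Entropies are normalized so that $H(W_n)=1$.

The cache $Z_k$ is a function of the library and of independent placement randomness, with $H(Z_k)\le M$. For a public demand $\mathbf d\in[N]^K$, user $v$ broadcasts a function $X_v^{\mathbf d}$ of $Z_v$. The load constraint is $\sum_vH(X_v^{\mathbf d})\le R$ for every $\mathbf d$. The *view* of user $k$ is $(Z_k,X^{\mathbf d}_{\mathcal N[k]})$. It must determine $W_{d_k}$ and be independent of $W_{[N]\setminus\{d_k\}}$.

Let $R^\star(M)$ be the least load in the closure of the achievable pairs over all file sizes. Put
$$
M^\star=\inf\{M:R^\star(M)=K/h\}.
$$

By [1, Theorem 2], the lifted scheme achieves $(M_u,K/u)$ for $u\in[h]$, where
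$$
M_u=\frac{Nu}{h-u+1}+1+\frac1u\quad(u<h),\qquad M_h=Nh. \tag{1}
$$
For $M\ge M_1=N/h+2$, let $R_{\rm L}(M)$ be the least load of a convex combination of these points with memory at most $M$. On the range covered by the factor-$15$ theorem [1, Theorem 4], this is the envelope used there.

**Lemma 1.** Every cache is independent of the library, and
$$
H(X^{\mathbf d}_{\mathcal N(k)}\mid Z_k)=1+H(X^{\mathbf d}_{\mathcal N(k)}\mid Z_k,W_{d_k}). \tag{2}
$$
In particular, $R\ge K/h$.

*Proof.* Secrecy for $d_k=2$ makes $Z_k$ independent of $W_1$. For $d_k=1$, the view determines $(Z_k,W_1)$, so this pair is independent of the other files. This proves the first claim. Decodability then gives (2). Summing (2) over $k$ gives $hR\ge K$. ∎

## III. Main Results

### A. Memory for the Minimum Load

**Theorem 1 (Memory threshold).** Let $N\ge2$ and $K\ge h+2$. Then $M^\star\ge\overline M$. Moreover:

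- (a) if $h+2$ divides $K$, then $M^\star=\overline M$;
- (b) if $K\ge2(h+2)^2$, then $M^\star\le\overline M+1$;
- (c) in all cases, $M^\star\le\overline M+(N+1)/2\le N(h+1)/2$.

Section IV gives the three constructions, and Section V-A proves the lower bound.

### B. Converse and Optimality Guarantees

**Theorem 2 (Sequential converse with key cost).** Let $K\ge h+1$, and let $s$ be an integer with $1\le s\le\min\{K,N-2\}$ and $N\ge\min\{K,2s-1\}$. Then
$$
\min\{h+s-1,K-1\}\,\frac{R^\star(M)}K\ \ge\ s-\frac{s(s-1)}{2N-4-s}\Bigl(M-1+\frac1K\Bigr). \tag{3}
$$

**Theorem 3 (Uniform guarantees).** Let $N\ge2$, $K\ge h+1$, and $M\ge N/h+2$. Put $w=K/R_{\rm L}(M)$. Then:

- (a) $R_{\rm L}(M)\le10R^\star(M)$;
- (b) if $N\ge\min\{K,3r\}$, then $R_{\rm L}(M)\le(2+4/w)R^\star(M)\le6R^\star(M)$;
- (c) if $N\ge12h$, then $R_{\rm L}(M)\le4R^\star(M)$.

Appendices A and B prove these two theorems.

**Theorem 4 (Low-memory converse).** For $N\ge2$ and $K\ge h+1$,
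$$
R^\star(M)\ge K\,\frac{N-(h^2-1)(hM-N)}{N+h-1}. \tag{4}
$$
In particular, $K(1-2h^3/N)\le R^\star(N/h+2)\le K$.

The proof is in Section V-B. Bounds (3) and (4) are linear in memory and load, so it suffices to prove them for codes of finite file size.

## IV. Secure Delivery from Aligned Shares

### A. From an Alignment to a Secure Scheme

In the next definition, $\mathbf a_{v,j}$ specifies the share that sender $v$ delivers to user $j$. The subspace $C_k$ specifies what user $k$ stores.

**Definition 1.** An *alignment of order $c$* consists of vectors $\mathbf a_{v,j}$, for $j\in\mathcal N(v)$, and $c$-dimensional subspaces $C_k$, all in a finite-dimensional space $E$ over a finite field $\mathbb F$. For every user $k$ we require:

- (A1) $\mathbf a_{v,j}\in C_k$ whenever $v\in\mathcal N[k]$ and $j\ne k$;
- (A2) the $h$ vectors $\mathbf a_{v,k}$, $v\in\mathcal N(k)$, are independent modulo $C_k$.

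**Lemma 2.** An alignment of order $c$ gives a secure scheme with
$$
M=\frac{(N-1)c+1}{h}+1,\qquad R=\frac Kh .
$$

*Proof.* We first arrange that $E=\mathbb F^{c+h}$ and that some $h\times(c+h)$ matrix $\Pi$ has row space complementary to every $C_k$. Fix any $\Pi$ of rank $h$. We seek a linear map $\phi:E\to\mathbb F^{c+h}$ that is injective on each space $C_k+\operatorname{span}\{\mathbf a_{v,k}\}_v$ and sends each $C_k$ to a complement of the row space. Each of these $2K$ conditions asks that a determinant, which is a nonzero polynomial in the entries of $\phi$, not vanish. Over a large enough finite extension of $\mathbb F$, one map satisfies them all. Replace the alignment by its image.

By (A2), for each $k$ we can write
$$
\Pi=\sum_{v\in\mathcal N(k)}\mathbf b_{k,v}\mathbf a_{v,k}^{\mathsf T}+\Pi_k, \tag{5}
$$
where the rows of $\Pi_k$ lie in $C_k$. Complementarity is equivalent to the $h$ vectors $\mathbf b_{k,v}$ forming a basis of $\mathbb F^h$.

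*Placement.* Take files in $\mathbb F^h$ and set $\xi_1=0$. Independently for each $n\ge2$, draw $\xi_n\in\mathbb F^{c+h}$ uniformly subject to $\Pi\xi_n=W_n-W_1$. Draw independent uniform keys $\kappa_1,\dots,\kappa_K\in\mathbb F$. User $k$ stores $\mathbf z^{\mathsf T}\xi_n$ for every $n\ge2$ and every $\mathbf z$ in a basis of $C_k$. It also stores $\kappa_k$ and the correction
$$
Q_k=W_1-\sum_{v\in\mathcal N(k)}\mathbf b_{k,v}\kappa_v .
$$
The cache holds $(N-1)c+1+h$ symbols.

*Delivery.* Sender $v$ broadcasts the single symbol
$$
X_v=\kappa_v+\sum_{j\in\mathcal N(v)}\mathbf a_{v,j}^{\mathsf T}\xi_{d_j},
$$
which it can compute by (A1) with $k=v$. Again by (A1), a neighbor $k$ can remove every term with $j\ne k$. It obtains $X'_v=\kappa_v+\mathbf a_{v,k}^{\mathsf T}\xi_{d_k}$, and (5) gives
$$
\sum_{v\in\mathcal N(k)}\mathbf b_{k,v}X'_v+\Pi_k\xi_{d_k}+Q_k=W_{d_k}. \tag{6}
$$

*Secrecy.* Given the library, the cached shares are uniform by complementarity. Given the library and all $\xi_n$, the pair $(\kappa_k,Q_k)$ is uniform. So $Z_k$ is independent of the library. Since the $\mathbf b_{k,v}$ form a basis, (6) determines every $X'_v$, and hence every audible broadcast, from $(Z_k,W_{d_k})$. This pair is independent of the other files. ∎

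### B. Periodic Alignment

*Proof of achievability in Theorem 1(a).* Reduce user indices modulo $h+2$, and call $\bar i=i+r+1$ the *antipode* of $i$. The window $\mathcal N[k]$ contains every residue except $\bar k$, once each.

Let $E$ have one basis vector $\mathbf e_{\{i,j\}}$ for each pair of distinct, non-antipodal residues. There are $h(h+2)/2$ such pairs, and $h$ of them contain a given residue. Let $C_k$ be spanned by the pairs avoiding $k$, so that $c=h^2/2$ and $\dim E=c+h$.

Choose distinct field elements $\alpha_l$, one for each residue, and put
$$
f_{\{i,j\}}(x)=\prod_{l\notin\{\bar i,\bar j\}}(x-\alpha_l),\qquad
\mathbf a_{v,j}=f_{\{j,\bar v\}}(\alpha_v)\,\mathbf e_{\{j,\bar v\}} .
$$
The scalar factor is nonzero. Suppose that $v\in\mathcal N[k]$ and $j\in\mathcal N(v)\setminus\{k\}$. Then $\bar v\not\equiv k$. Also $j\not\equiv k$, because these two users are within distance $h$. This proves (A1). As $v$ runs over $\mathcal N(k)$, the pair $\{k,\bar v\}$ runs over the $h$ pairs containing $k$. This proves (A2).

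To save the last file of memory, we choose $\Pi$ and the keys together. For a polynomial $f$ of degree at most $h$, let $\langle f\rangle\in\mathbb F^h$ list its nonconstant coefficients. Let column $\{i,j\}$ of $\Pi$ be $\langle f_{\{i,j\}}\rangle$. Let $\Lambda_{k,v}$, $v\in\mathcal N[k]$, be the Lagrange basis for the nodes $\alpha_v$, $v\in\mathcal N[k]$.

The roots of $f_{\{k,\bar v\}}$ are the nodes indexed by $\mathcal N[k]\setminus\{v\}$. Hence (5) holds with $\mathbf b_{k,v}=\langle\Lambda_{k,v}\rangle$. The $h+1$ vectors $\langle\Lambda_{k,v}\rangle$ span $\mathbb F^h$ and sum to zero, so any $h$ of them form a basis, as required.

Let $p$ have degree at most $h$, with $\langle p\rangle=W_1$ and an independent uniform constant term. Use the keys $\kappa_v=p(\alpha_v)$. This is the outer sharing of [1], applied to one file with periodic nodes. Interpolation gives $p=\sum_{v\in\mathcal N[k]}\kappa_v\Lambda_{k,v}$, so
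$$
Q_k=\kappa_k\langle\Lambda_{k,k}\rangle .
$$
Thus $Q_k$ need not be stored. The key $\kappa_k$ is still uniform given the library and all $\xi_n$, so decoding and secrecy follow as in Lemma 2. The memory is $((N-1)h^2/2+1)/h=\overline M$. ∎

### C. Closing the Alignment on a Long Cycle

*Proof of Theorem 1(b).* Put $P=h+2$. We first construct a $K$-periodic sequence $(\mathbf p_i)$ in $\mathbb F_2^P$ such that $\mathbf p_0,\dots,\mathbf p_{P-1}$ is a basis and
$$
\mathbf p_{i+P}-\mathbf p_i\in\operatorname{span}\{\mathbf p_{i+r},\mathbf p_{i+r+1},\mathbf p_{i+r+2}\}\quad\text{for all }i. \tag{7}
$$
Any $P$ consecutive terms of such a sequence form a basis.

Keep the current $P$ terms in registers indexed modulo $P$. Step $i$ replaces $\mathbf p_i$ by $\mathbf p_{i+P}$ in register $i$. By (7), this step may leave the register unchanged or add a register at offset $r$, $r+1$, or $r+2$. The sequence closes up if, after $K$ steps, register $K+l$ holds the initial content of register $l$ for every $l$. It therefore suffices to realize every permutation of the registers within $2P^2$ steps.

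Adjacent registers on the path
$$
0,\ r+1,\ 1,\ r+2,\ \dots,\ r,\ 2r+1
$$
can each be added to the other. Three alternating additions swap their contents. Two sweeps of $P$ steps can thus perform any set of disjoint swaps along the path. Odd–even transposition sorting realizes any permutation of a $P$-vertex path in $P$ such rounds [12, Section 5.3.4]. This takes $2P^2\le K$ steps, and the remaining steps are idle.

Now let $E$ be the direct sum of $r$ copies of $\mathbb F_2^P$, with the sequence $\mathbf p^{(t)}_i$ in copy $t\in[r]$. Define
$$
\mathbf a_{v,v+t}=\mathbf p^{(t)}_{v+t},\qquad \mathbf a_{v,v-t}=\mathbf p^{(t)}_{v+r+1},
$$
$$
C_k=\operatorname{span}\{\mathbf p^{(t)}_{k+i}:t\in[r],\ 1\le i\le2r+1,\ i\ne r+1+t\}.
$$
In copy $t$, the vectors intended for user $k$ are $\mathbf p^{(t)}_k$ and $\mathbf p^{(t)}_{k+r+1+t}$. They complete the listed generators to a basis of that copy. This proves (A2), with $c=rh$.

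Every other vector of copy $t$ used by a sender in $\mathcal N[k]$ is $\mathbf p^{(t)}_{k+i}$, with $t-r\le i\le2r+1$ and $i\notin\{0,r+1+t\}$. For $i>0$, it is a generator of $C_k$. For $i<0$, equation (7) expresses it through the offset $i+P\in[r+2+t,2r+1]$ and three offsets in $[t,r+1]$. These all index generators, so (A1) holds. Lemma 2 gives memory $\overline M+1$. ∎

### D. Polynomial Alignment for Every $K\ge h+2$

*Proof of Theorem 1(c).* Choose distinct field elements $\alpha_1,\dots,\alpha_K$. Let $E$ be the space of symmetric polynomials in $x,z$ of degree at most $h$ in each variable. Put
$$
\ell_{v,j}(x)=\prod_{i\in\mathcal N[v]\setminus\{j\}}(x-\alpha_i),\qquad
\mathbf a_{v,j}=\ell_{v,j}(x)\ell_{v,j}(z).
$$
Let $C_k$ consist of the multiples of $(x-\alpha_k)(z-\alpha_k)$ in $E$. Its dimension is $c=h(h+1)/2$, and (A1) is immediate.

Substituting $z=\alpha_k$ annihilates $C_k$ and sends $\mathbf a_{v,k}$ to a nonzero multiple of $\ell_{v,k}(x)$. Order the senders from $k-r$ to $k+r$. Since $K\ge h+2$, user $v+r+1$ is outside $\mathcal N[v]$, so $\ell_{v,k}(\alpha_{v+r+1})\ne0$. For every later sender $v'$, this user lies in $\mathcal N[v']\setminus\{k\}$, so $\ell_{v',k}(\alpha_{v+r+1})=0$. The evaluation matrix is triangular with nonzero diagonal, which proves (A2).

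Lemma 2 gives memory $(N-1)(h+1)/2+1+1/h=\overline M+(N+1)/2$. This is at most $N(h+1)/2$ because $h\ge2$. ∎

## V. Converses at the Two Ends

### A. Memory Required for Load $K/h$

*Proof of the lower bound in Theorem 1.* Consider a code of memory $M$ and load at most $K/h+\delta$. The constants in $O(\delta)$ below depend only on $N$ and $K$.

For any demand, each of the $K$ sums $\sum_{v\in\mathcal N(k)}H(X_v^{\mathbf d})$ is at least $1$, and their total is at most $K+h\delta$. With (2), this gives
$$
1\le\sum_{v\in\mathcal N(k)}H(X^{\mathbf d}_v)\le1+h\delta,\qquad
H(X^{\mathbf d}_{\mathcal N[k]}\mid Z_k,W_{d_k})\le h\delta. \tag{8}
$$

Let $B_v$ be the broadcast of $v$ when everyone requests file $1$. In the demand $\mathbf d(j,n)$, let user $j$ request file $n$ and all others request file $1$. Put
$$
Y_{v,j}=\bigl(X_v^{\mathbf d(j,n)}\bigr)_{n=2}^N,\qquad
x_{v,j}=\sum_{n=2}^NH\bigl(X_v^{\mathbf d(j,n)}\bigr),\qquad U_k=(Z_k,W_1).
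$$
By (8),
$$
H(B_v,Y_{v,j}\mid U_k)=O(\delta)\qquad(v\in\mathcal N[k],\ j\ne k). \tag{9}
$$
The files $W_2,\dots,W_N$ are independent of $U_j$ and are determined by $U_j$ and $Y_{\mathcal N(j),j}$. For any $\mathcal A\subseteq\mathcal N(j)$, subadditivity and (8) therefore give
$$
H(Y_{\mathcal A,j}\mid U_j)\ge N-1-\sum_{v\in\mathcal N(j)\setminus\mathcal A}x_{v,j}\ge\sum_{v\in\mathcal A}x_{v,j}-O(\delta). \tag{10}
$$

Fix $k$. Set $T_0=(W_1,B_{k+r})$, and for $i\in[h]$ define
$$
\mathcal A_i=\{k+i+t:\ -r\le t\le r-i,\ t\ne0\},\qquad T_i=Y_{\mathcal A_i,\,k+i}.
$$
For $0\le l\le h$, the window $\mathcal N[k+l]$ contains $k+r$ and every $\mathcal A_i$ with $i>l$. Hence (9) gives
$$
H(T_0,T_{l+1},\dots,T_h\mid U_{k+l})=O(\delta).
$$
Lemma 1 gives $H(T_0)=1+H(B_{k+r})$. Apply the chain rule in the order $T_0,T_h,\dots,T_1$, and then (10):
$$
\begin{aligned}
M+1\ge H(U_k)&\ge H(T_0)+\sum_{i=1}^hH(T_i\mid U_{k+i})-O(\delta)\\
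&\ge1+H(B_{k+r})+\sum_{i=1}^h\sum_{v\in\mathcal A_i}x_{v,k+i}-O(\delta).
\end{aligned}
$$

When we sum over $k$, the term $x_{j+t,j}$ occurs $r-t$ times. In the mirror-image argument it occurs $r+t$ times. Averaging the two sums and using (8),
$$
KM\ge\sum_vH(B_v)+r\sum_j\sum_{v\in\mathcal N(j)}x_{v,j}-O(\delta)\ge\frac Kh+rK(N-1)-O(\delta).
$$
Letting $\delta\to0$ proves $M^\star\ge\overline M$. ∎

### B. The First Lifted Point

We want to isolate one sender by giving each of its receivers all the other caches in its window. Together, these caches may reveal the library. We therefore give each receiver a separate copy.

*Proof of Theorem 4.* Fix a sender $v$ and put $\Delta=hM-N$. For $k\in\mathcal N(v)$, let $S_k=Z_{\mathcal N[k]\setminus\{v\}}$. The pair $(Z_v,S_k)$ determines the library. One of the $h$ caches in $S_k$ is already independent of the library by Lemma 1, so
$$
H(Z_v\mid S_k)\ge H(W_{[N]}\mid S_k)\ge N-(h-1)M .
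$$
It follows that $I(Z_v;S_k)\le\Delta$.

Draw variables $\tilde S_k$, $k\in\mathcal N(v)$, conditionally independently given $Z_v$, with $(Z_v,\tilde S_k)$ distributed as $(Z_v,S_k)$. Let $\tilde S$ collect them, and let $\tilde W^k$ be the library determined by $(Z_v,\tilde S_k)$. Conditional independence gives
$$
I(\tilde W^k;\tilde S\mid\tilde S_k)\le I(Z_v;\tilde S\mid\tilde S_k)\le\sum_{j\ne k}I(Z_v;\tilde S_j)\le(h-1)\Delta .
$$
Hence $H(\tilde W^k\mid\tilde S)\ge L:=N-(h-1)(M+\Delta)$.

For every demand, the decoder of user $k$ recovers $\tilde W^k_{d_k}$ from $(\tilde S_k,X_v^{\mathbf d})$. Choose $\mathbf d$ uniformly from $[N]^K$. Then
$$
J:=\mathbb E_{\mathbf d}\,H\bigl((\tilde W^k_{d_k})_{k\in\mathcal N(v)}\mid\tilde S\bigr)\le\mathbb E_{\mathbf d}\,H(X_v^{\mathbf d}).
$$
Expand $J$ by the chain rule, and let $G_k$ be the tuple of files preceding $\tilde W^k_{d_k}$. This tuple does not depend on $d_k$, so
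$$
\mathbb E_{d_k}H(\tilde W^k_{d_k}\mid\tilde S,G_k)\ge\frac{H(\tilde W^k\mid\tilde S,G_k)}N\ge\frac{L-H(G_k\mid\tilde S)}N .
$$
The first tuple is empty, and every other one satisfies $\mathbb E\,H(G_k\mid\tilde S)\le J$. Thus $NJ\ge hL-(h-1)J$.

Since $hL=N-(h^2-1)\Delta$, summing over $v$ proves (4). For the last claim, take $\Delta=2h$ and use the first point of (1). ∎

## VI. The Non-Secure Counterpart

Without secrecy, [1, Corollary 3] determines the optimal load for $M\in[hN/(h+1),N]$. Alignment extends this interval.

**Corollary 1.** Let $K\ge h+2$ and drop the secrecy requirement. The optimal load is $\frac Kh(1-M/N)$ for $M\in[\frac{h+1}{h+3}N,N]$. If $h+2$ divides $K$, or if $K\ge2(h+2)^2$, the same holds for $M\in[\frac h{h+2}N,N]$.

*Proof.* Take an alignment in $\mathbb F^{c+h}$ as in Lemma 2. Let $\xi_1,\dots,\xi_N$ be the files themselves, and omit the keys and corrections. Each user stores $c$ independent symbols of every file and receives the other $h$ symbols of its requested file. This achieves $(Nc/(c+h),K/(c+h))$. Use the orders $c$ from Section IV and share memory with $(N,0)$.

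Conversely, each user decodes the library under the $N$ all-equal demands. Averaging over users gives $N\le M+NhR/K$, as in [1]. ∎

## VII. Conclusion

When $h+2$ divides $K$, the least memory for load $K/h$ is exactly $(N-1)h/2+1/h$. When $K\ge2(h+2)^2$, it is within one file of this value. Throughout the range of the factor-$15$ theorem of [1], the lifted scheme is within a factor $6$ of optimal, and the bound approaches $2$ as the multicast gain grows. We have not determined the exact threshold for the other cycle lengths, and our gap guarantees do not cover $M<N/h+2$.

## Appendix A. Proof of Theorem 2

Put $N'=N-2$ and $m=M-1+1/K$. Label the files by a uniformly random permutation, and let every entropy denote its average over this permutation. These averages are unchanged when labels are permuted in the files and demands together.

We use two demands. For the first, cut the cycle into arcs with lengths between $s$ and $2s-1$, and let the $i$th user of each arc request file $i$. This demand $\mathbf d$ uses at most $\min\{K,2s-1\}\le N$ files, and any $s$ consecutive users request distinct files. In the second demand $\mathbf e$, users $1,\dots,K$ alternate between files $N-1$ and $N$. Thus $e_{k-1}\ne e_k$ for $k\ne1$.

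*The cost of one cache.* Let $Y=X^{\mathbf e}_{\{k-r,\dots,k+r-1\}}$. This tuple is part of the view of user $k-1$. For $k\ne1$, it is therefore independent of $W_{e_k}$. The triple $(Z_k,X^{\mathbf e}_{k+r},Y)$ determines $W_{e_k}$, so for $k\ne1$,
$$
H(Z_k,X^{\mathbf e}_{k+r}\mid Y,W_{e_k})=H(Z_k,X^{\mathbf e}_{k+r}\mid Y)-1 .
$$
Also, $Y$ contains $X_k^{\mathbf e}$, which is a function of $Z_k$. Hence, for every $k$,
$$
H(Z_k,X^{\mathbf e}_{k+r}\mid Y,W_{e_k})\le m_k:=M-1+\mathbf 1\{k=1\}+H(X^{\mathbf e}_{k+r})-H(X^{\mathbf e}_k). \tag{11}
$$
The average of $m_k$ over the cycle is $m$.

*Information held by a block.* Fix the block $b+1,\dots,b+s$. Permute the labels in $\mathbf d$ so that $d_{b+i}=i$ for $i\in[s]$. This changes no $H(X_v^{\mathbf d})$. Define
$$
V_i=\bigl(W_{N-1},W_N,\ Z_{\{b+1,\dots,b+i\}},\ X^{\mathbf e}_{\{b+1-r,\dots,b+i+r\}}\bigr),\qquad
\gamma_i=I(W_i;V_i\mid W_{[i-1]}).
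$$
Secrecy at user $b+1$ makes $V_1$ independent of $W_{[N']}$. By (11), $H(V_i\mid V_{i-1})\le m_{b+i}$. Therefore
$$
\sum_{j=1}^{N'}I(W_j;V_i\mid W_{[j-1]})=I(W_{[N']};V_i)\le\sum_{l=2}^im_{b+l}.
$$
For $j<i$, the $j$th term on the left is at least $\gamma_j$, because $V_i$ contains $V_j$. For $j\ge i$, file independence makes it at least $I(W_j;V_i\mid W_{[i-1]})$. Exchanging the labels $i$ and $j$ shows that this quantity equals $\gamma_i$.

Let $\Gamma_i$ be the average of $\gamma_1+\dots+\gamma_i$ over $b$. We obtain $\Gamma_1=0$ and $\Gamma_{i-1}+(N'-i+1)(\Gamma_i-\Gamma_{i-1})\le(i-1)m$, that is,
$$
(N'-i+1)\Gamma_i\le(N'-i)\Gamma_{i-1}+(i-1)m\qquad(2\le i\le s). \tag{12}
$$
The case $i=2$ shows that $m\ge0$ when $s\ge2$. We claim that
$$
\Gamma_i\le\frac{i(i-1)m}{2N'-i}. \tag{13}
$$
Assume (13) for $i-1$ and put $q=i(N'-i+1)$. The right side of (12) is then at most
$$
(i-1)m\,\frac{q+1}{2N'-i+1}\le(i-1)m\,\frac q{2N'-i},
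$$
because $q-(2N'-i)=(i-2)(N'-i)\ge0$. This proves (13) by induction.

*Information delivered to the block.* Let $\mathcal G=\{b+1-r,\dots,b+s+r\}\setminus\{b+1\}$, a set of $\min\{h+s-1,K-1\}$ users. The pair $(X^{\mathbf d}_{\mathcal G},V_i)$ determines $W_i$, so
$$
H(X^{\mathbf d}_{\mathcal G}\mid V_i,W_{[i-1]})=1-\gamma_i+H(X^{\mathbf d}_{\mathcal G}\mid V_i,W_{[i]}).
$$
Replacing $V_i$ by $V_{i+1}$ cannot increase the last term. Iterating gives
$$
\sum_{v\in\mathcal G}H(X_v^{\mathbf d})\ge s-\sum_{i=1}^s\gamma_i .
$$
Averaging over $b$ yields $|\mathcal G|R/K\ge s-\Gamma_s$. With (13), this is (3). ∎

## Appendix B. Proof of Theorem 3

Each part asserts that $R^\star(M)\ge K/g$, where $g$ is $10w$, $2w+4$, or $4w$, respectively. Lemma 1 settles the case $g\ge h$. Assume that $g<h$, and suppose for a contradiction that $R^\star(M)<K/g$. Put
$$
y=1/g,\qquad u=\lfloor w\rfloor,\qquad m=M-1+1/K .
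$$
In all three parts, $g\ge4$ and $u+1<h$.

*An upper bound on $m$.* The mixture of points $u$ and $u+1$ of (1) with load $K/w$ has mean index
$$
\hat u=2u+1-u(u+1)/w .
$$
Its memory is at least $M$. Otherwise, mixing in a little of the point $(Nh,K/h)$ would give a load below $R_{\rm L}(M)$. Hence
$$
m\le\frac{N\hat u}{h-u}+\frac1w+\frac1K. \tag{14}
$$

*Two lower bounds on $m$.* For real $A>1$ and $s=\lfloor2A\rfloor$, the inequality $(2A-s)(s-2A+1)\ge0$ gives
$$
\frac{s-A}{s(s-1)}\ge\frac1{4A-2}.
$$
This $s$ is admissible in Theorem 2 if $N\ge4A$ and $2A\le K$.

From now on, let $A=(h-1)/(g-1)>1$. Then $2A\le K$ and $s-(h+s-1)y=(1-y)(s-A)$. Provided that $N\ge4A$, inequality (3) gives
$$
m>(1-y)\frac{N-2-A}{2A-1}=\frac{(N-2)(g-2+y)-(1-y)(h-1)}{2h-1-g}. \tag{15}
$$

If $N\ge K$, we may instead take $s=\lfloor2A'\rfloor$ with $A'=(K-1)/g>1$, and use the term $K-1$ in (3). This gives $m>(N-2-A')/(2A'-1)$. The right side decreases in $A'$, so replacing $A'$ by $(N-1)/g$ gives
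$$
m>\frac{g-1}2+\frac{g(g-3)}{2(2N-2-g)}. \tag{16}
$$

*Part (a).* Since $w<u+1$, we have $M_1\le M<M_{u+1}$. By (1), this implies
$$
N(u+1)>\frac{h(h-u)}{h+1}>h-u-1 ,
$$
so $N(u+1)\ge h-u$. Moreover,
$$
h-u=A(g-1)-(u-1)\ge A(g-u)\ge9uA .
$$
For $u\ge2$, it follows that $N\ge6A$. For $u=1$, the evenness of $h$ gives $2N\ge h\ge9A+1$. In both cases $2N\ge9A+1$, so (15) applies.

Using $N(u+1)\ge h-u$ and $\hat u+(u+1)/w\le u+2$ in (14), we find
$$
m\le\frac{N(u+2)}{h-u}+\frac1K\le\frac{3N+1}{9A}.
$$
Comparing this with (15), where $1-y\ge9/10$, gives
$$
N(21A+30)<81A^2+182A-10 .
$$
Since $2N\ge9A+1$, we get $27A^2-73A+50<0$. This is impossible, because the discriminant is $-71$.

*Part (b), case $w\ge2$.* Throughout part (b), $N\ge h+1$ and $g\ge6$, so (15) applies. Put $D=h-w$. Using $h-1\le N-2$ in (15),
$$
m>\frac{N-2}{D-5/2}\Bigl(w+\frac12+y\Bigr)\ge\frac{N+1/2}{D}\Bigl(w+\frac12+y\Bigr)\ge\frac ND\Bigl(w+\frac12+y\Bigr)+\frac1K .
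$$
Since $D\le h-u\le N$, inequality (14) gives $m\le\frac ND(\hat u+1/w)+1/K$. Together these imply
$$
2u+\frac12>w+\frac{u^2+u-1}w+y\ge2\sqrt{u^2+u-1}+y .
$$
For $u\ge3$, the term $2\sqrt{u^2+u-1}$ alone exceeds the left side. For $u=2$, we have $y>1/10$ and $2\sqrt5+1/10>9/2$. Both cases are contradictions.

*Preparation for $w<2$.* Put $\nu=N/(h-1)$. Since $u=1$, inequality (14) reads
$$
m\le\nu(3-2/w)+1/w+1/K. \tag{17}
$$
With $\tau=\frac12[\nu(g-2+y)-(1-y)]$, inequality (15) reads
$$
m>\tau+\frac{(g-1)\tau-2(g-2+y)}{2h-1-g}.
$$
Suppose that $\tau\ge9/4$. Since $g\ge4$, the last numerator is then at least $2$, so $m>\tau+1/K$. Comparison with (17) gives
$$
\nu\,(g-8+4/w+y)<1+2/w-y. \tag{18}
$$

*Part (b), case $w<2$ and $\nu\ge11/8$.* Here $\tau\ge9/4$, and the coefficient of $\nu$ in (18) is positive. Substituting $\nu=11/8$ and $g=2w+4$ gives
$$
\frac{11w}4+\frac7{2w}+\frac{19y}8<\frac{13}2 .
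$$
But $y>1/8$, so the left side exceeds $\sqrt{77/2}+19/64>6.501$.

*Part (b), case $w<2$ and $\nu<11/8$.* Now $N<3r$, so the hypothesis gives $N\ge K$. By (16),
$$
m>w+\frac32+\frac9{2N}\ge w+\frac32+\frac1K .
$$
By (17), $m\le33/8-7/(4w)+1/K$. Hence $w+7/(4w)<21/8$. This contradicts $w+7/(4w)\ge\sqrt7>21/8$.

*Part (c).* Part (b) covers $w\ge2$. For $w<2$ and $g=4w$, we have $N\ge4A$, $\nu\ge12$, and $\tau\ge9/4$. Multiplying (18) by $4w$ gives
$$
12\bigl(16(w-1)^2+1\bigr)<4w+7 .
$$
Equivalently, $192(w-1)^2-4(w-1)+1<0$. This quadratic has negative discriminant, which is the final contradiction. ∎
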